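# Selecting adjacent simplex bases for cuts from two or more rows with bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two rows of a simplex tableau with $k$ bounded continuous non-basic variables have $2^k$ basic solutions, each with its own intersection cuts. We ask which of them must be examined to cut off a given point. We show that one can compute in polynomial time $O(k^7)$ pairs of adjacent bases, depending on the point, such that if the point violates an intersection cut from any basis, then it violates a cut from one of these pairs. Single bases cannot replace the pairs: deciding whether some basis gives a violated intersection cut is NP-complete. For a fixed number $m\ge 3$ of rows, the role of the edges of the LP relaxation is taken by its faces of dimension $m$, and no smaller dimension works in polynomial time unless P = NP. The hardness results are by reduction from subset sum.

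**Keywords** Mixed Integer Programming, Intersection Cuts, Two Rows, Adjacent Bases, Separation

## 1 Introduction

We study the mixed-integer set

$$P_{\rm I}:=\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+\sum_{j\in N}s_jr^j,\ \ s_j\le u_j\text{ for }j\in B\},$$

where $N=\{1,\dots,n\}=B\cup U$ is split into bounded and unbounded variables, $f$ and the *rays* $r^j$ belong to $\mathbb Q^m$, and the $u_j$ are positive rationals. We put $k:=|B|$ and assume $k\geq 1$. The case of main interest is $m=2$. We write $x(s):=f+\sum_j s_jr^j$, and we view $P_{\rm I}$ and its LP relaxation $P_{\rm LP}$ in the space of the variables $s$.

A bounded face $F$ of $P_{\rm LP}$ is given by a partition of $B$ into the variables $B_+(F)$ fixed at zero, the variables $B_-(F)$ fixed at their upper bound, and the *free* variables $E(F)$. Its dimension is $|E(F)|$. Keeping only the constraints that are tight at some vertex of $F$ gives

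$$C(F):=\{s\in\mathbb R^n : s_j\ge0\text{ for }j\in U\cup B_+(F)\cup E(F),\ \ s_j\le u_j\text{ for }j\in B_-(F)\cup E(F)\}.$$

We define

$$P(F):=\operatorname{conv}\{s\in C(F):x(s)\in\mathbb Z^m\}\qquad\text{and}\qquad P^t:=\bigcap_{\dim F\le t}P(F).$$

Thus $P_{\rm LP}\supseteq P^0\supseteq P^1\supseteq\dots\supseteq P^k=\operatorname{conv}(P_{\rm I})$.

If $F$ is a vertex, the non-trivial facets of $P(F)$ are intersection cuts [7, 14], so $P^0$ is the closure of all intersection cuts from all $2^k$ bases. For two rows these cuts come from splits, triangles and quadrilaterals [3], and for a *given* basis they can be separated efficiently [11, 23]. If $F$ is an edge, $P(F)$ is the relaxation from two adjacent bases of Andersen, Louveaux and Weismantel [2]. For two rows, and under a spanning assumption on the rays, they show that pentagons are the only additional polygons needed to describe it. They also point out that a complete description of $\operatorname{conv}(P_{\rm I})$ requires looking at every basic solution.

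For a split disjunction the choice of the basis is well understood. Single bases give all split cuts [1], and a suitable basis can be read from a linear program [9]. For disjunctions with more terms, some cuts come from no single basis [8, 17], and Balas and Serra [10] use a mixed-integer program to recognize them. Separating split cuts is NP-hard when the number of integer variables is not fixed [13]. For two integer variables, Bhardwaj and Narayanan [12] give an extended formulation of the split closure whose size is polynomial in the input length times the number of possible bases. None of these results says how to choose among exponentially many bases for cuts from two rows.

In this paper we ask which bases must be examined in order to cut off a given point $\bar s$. For two rows, adjacent bases turn out to be exactly what is needed. We compute in polynomial time a list of $O(k^7)$ edges such that, if $\bar s\notin P^0$, then $\bar s\notin P(F)$ for some edge $F$ in the list. The list depends only on the rays, the bounds and the values $\bar s_j$ of the bounded variables. A list of vertices with the same property may have to contain all $2^k$ vertices, and deciding whether $\bar s\notin P^0$ is NP-complete. Hence polynomially many cuts from adjacent bases match the bound of all triangle and quadrilateral cuts together, although that bound is NP-hard to compute.

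More generally, fix $m$ and $t$, and let

$$d=d(m):=\min\{m,\ 2^m-m-1\},$$

so that $d(1)=0$, $d(2)=1$ and $d(m)=m$ for $m\ge3$. We show that every point outside $P^t$ can be cut off in polynomial time by using a face of dimension at most $t+d$. For $m\ge2$, the same task with $t+d-1$ is NP-hard. For two rows we also show that $P^t$ can have extension complexity $2^{\Omega(k/\log k)}$ while $\operatorname{conv}(P_{\rm I})$ has extension complexity $O(k)$.

Separation over $\operatorname{conv}(P_{\rm I})$ itself is polynomial for fixed $m$, by Lenstra's algorithm [22]. The resulting cuts may use both bounds of many variables, however. Our results concern cuts that use both bounds of only a few variables, which for two rows include all those described geometrically in [2, 3].

Sect. 2 collects basic properties of the sets $P(F)$. The list of faces is constructed in Sect. 3, and Sect. 4 contains the lower bounds.

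## 2 Basic properties of the sets $P(F)$

The first two facts below follow from [14, Sect. 4.8], [22] and [21, Chap. 6]. The third is immediate.

**Observation 1** *Let $F$ be a bounded face of $P_{\rm LP}$.*

*(i) $P(F)$ is a rational polyhedron, described by inequalities whose encoding length is polynomial in that of the data of $P_{\rm I}$. If it is nonempty, it has the same recession cone as $C(F)$.*

*(ii) For fixed $m$, one can decide in polynomial time whether a rational point belongs to $P(F)$. If it does not, one can find a violated valid inequality whose encoding length is polynomial in that of the data of $P_{\rm I}$.*

*(iii) If $F\subseteq F'$, then $P(F')\subseteq P(F)$.*

**Example 1:** Let $b\in\{0,\dots,7\}$. Consider the set with unbounded variables $s_0,s_1,s_2$, bounded variables $v_1,v_2,v_3$ with upper bounds $u=(1,2,4)$, and rows

$$x=\begin{pmatrix}1/2\\2/3\end{pmatrix}+\frac18\left[\begin{pmatrix}0\\1/3\end{pmatrix}s_0+\begin{pmatrix}1/4\\-1/6\end{pmatrix}(s_1+v_1+v_2+v_3-b)+\begin{pmatrix}-1/4\\-1/6\end{pmatrix}s_2\right].$$

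Exactly one vertex satisfies $\sum_{j\in B_-}u_j=b$. At this vertex, the lattice point free triangle with corners $(\frac12,2)$, $(\frac32,0)$ and $(-\frac12,0)$ gives the intersection cut

$$s_0+s_1+s_2+\sum_{j\in B_+}v_j+2\sum_{j\in B_-}(u_j-v_j)\ge32.\tag{1}$$

The cut is tight at the point $s^*$ given by $v=\frac34u$ and $(s_0,s_1,s_2)=\frac14(32-b,\,27+3b,\,48-b)$. Let $\bar s$ be obtained by decreasing $s_0,s_1,s_2$ by a small $\epsilon>0$. Then $\bar s$ violates (1). We will see in Sect. 4 that it satisfies all cuts from the other seven vertices. ■

We need a certificate for $\bar s\notin P(F)$ with a bounded number of parameters. The next lemma is a form of the known fact that valid inequalities are disjunctive cuts from lattice point free sets (see, *e.g.*, [16]). We write $q:=2^m$.

**Lemma 1** *Let $\bar s\in P_{\rm LP}\setminus P(F)$. There exist $\alpha\in\mathbb R^n$, $\beta\in\mathbb R$ and a function $H(x)=\max_{1\le i\le q}(a_i^Tx+a_i^0)$ such that*

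*(i) $\alpha^T\bar s<\beta$,*

*(ii) $H(x)\ge\beta$ for all $x\in\mathbb Z^m$,*

*(iii) $\alpha^Ts\ge H(x(s))$ for all $s\in C(F)$.*

*Proof:* By Observation 1(i), there is a rational inequality $\alpha^Ts\ge\beta'$ that is valid for $P(F)$ and violated by $\bar s$, with $\alpha^Ts$ bounded below on $C(F)$. (If $P(F)$ is empty, take $\alpha=0$ and $\beta'=1$.) Choose a rational $\beta$ with $\alpha^T\bar s<\beta<\beta'$.

The rational polyhedron $\{x(s):s\in C(F),\ \alpha^Ts\le\beta\}$ contains no integer point. By Doignon's theorem [18], it has $q$ valid inequalities $\pi_i^Tx\le\pi_i^0$, with integer coefficients and not necessarily distinct, that have no common integer solution.

Fix $i$. No $s\in C(F)$ satisfies both $\alpha^Ts\le\beta$ and $\pi_i^Tx(s)\ge\pi_i^0+1$. Farkas' lemma gives $\nu,\mu\ge0$ such that

$$\nu(\alpha^Ts-\beta)+\mu(\pi_i^0+1-\pi_i^Tx(s))\ge1\qquad\text{for all }s\in C(F).$$

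For a small $\nu'>0$ we also have $\nu'(\alpha^Ts-\beta)\ge-1$ on $C(F)$. Adding the two inequalities and setting $\mu_i:=\mu/(\nu+\nu')\geq 0$, we obtain

$$\alpha^Ts\ge\beta+\mu_i(\pi_i^Tx(s)-\pi_i^0-1)\qquad\text{for all }s\in C(F).$$

Let $H(x):=\max_i\{\beta+\mu_i(\pi_i^Tx-\pi_i^0-1)\}$. Then (iii) holds. Every integer point satisfies $\pi_i^Tx\ge\pi_i^0+1$ for some $i$, which gives (ii). ■

## 3 Moving a cut to adjacent bases

This section is devoted to the following theorem, in which faces are identified with partitions of $B$.

**Theorem 1** *Fix $m\ge1$ and $t\ge0$. Given rational data $(r^j,u_j,\bar s_j)_{j\in B}$ with $0\le\bar s_j\le u_j$, one can compute in polynomial time a list $\mathcal L$ of $O(k^{t+m2^m-1})$ faces of dimension at most $t+d(m)$ with the following property. For every $f$, every choice of unbounded rays and all values $\bar s_j\ge0$ for $j\in U$,*

$$\bar s\in P(F)\text{ for all }F\in\mathcal L\quad\Longrightarrow\quad\bar s\in P^t.\tag{2}$$

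For $m=2$ and $t=0$ the list has $O(k^7)$ members, and by Observation 1(iii) we may take them all to be edges.

The idea is to let the apex of a violated cut move continuously through the box of the bounded variables. A linear program moves it to a face of dimension at most $t+m$ that belongs to a short list. For $m\le2$, a maximum principle then moves it to a face of smaller dimension.

### 3.1 Fractional bases

**Definition 1** *Let $E\subseteq B$ and $D:=B\setminus E$. A vector $\tau\in[0,1]^D$ is* compatible *with a face $F$ if $E\subseteq E(F)$, $\tau_j=0$ for $j\in B_+(F)$, and $\tau_j=1$ for $j\in B_-(F)$.*

Let $F^0$ be a bounded face, let $\bar s\in P_{\rm LP}\setminus P(F^0)$, and let $\alpha,\beta,H$ be given by Lemma 1. Put $E:=E(F^0)$, and let $\tau^0$ be the unique vector compatible with $F^0$. The function $\psi(r):=\max_i a_i^Tr$ satisfies

$$H(x+\lambda r)\le H(x)+\lambda\psi(r)\qquad\text{for }\lambda\ge0.\tag{3}$$

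For $\tau\in[0,1]^D$ we define $\xi(\tau):=\sum_{j\in D}(\tau_j-\tau_j^0)u_jr^j$ and

$$\ell(\tau,s):=\sum_{j\in E}\alpha_js_j+\sum_{j\in D}\tau_j^0\alpha_ju_j+\sum_{j\in U}\psi(r^j)s_j+\sum_{j\in D}\Big[(1-\tau_j)s_j\,\psi(r^j)+\tau_j(u_j-s_j)\,\psi(-r^j)\Big].$$

The function $\ell$ is affine in $s$ for fixed $\tau$, and affine in $\tau$ for fixed $s$.

**Lemma 2** *(i) $\ell(\tau^0,\bar s)<\beta$.*

*(ii) If $\tau$ is compatible with $F$, then $\ell(\tau,s)\ge H(x(s)-\xi(\tau))$ for all $s\in C(F)$.*

*Proof:* (i) Apply Lemma 1(iii) along the recession directions of $C(F^0)$. This gives $\psi(r^j)\le\alpha_j$ for $j\in U\cup B_+(F^0)$, and $\psi(-r^j)\le-\alpha_j$ for $j\in B_-(F^0)$. Since $\bar s\in P_{\rm LP}$, it follows that $\ell(\tau^0,\bar s)\le\alpha^T\bar s<\beta$.

(ii) Define $s'$ by $s'_j:=s_j$ for $j\in E$, $s'_j:=\tau_j^0u_j$ for $j\in D$, and $s'_j:=0$ for $j\in U$. Since $E\subseteq E(F)$, we have $s'\in C(F^0)$, and hence $H(x(s'))\le\alpha^Ts'$. Moreover,

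$$x(s)-\xi(\tau)=x(s')+\sum_{j\in U}s_jr^j+\sum_{j\in D}\Big[(1-\tau_j)s_j\,r^j+\tau_j(u_j-s_j)\,(-r^j)\Big].$$

By compatibility, the multipliers $(1-\tau_j)s_j$ and $\tau_j(u_j-s_j)$ are non-negative on $C(F)$. The claim follows from (3). ■

### 3.2 A maximum principle

Let $X$ be the set of integer points of a bounded box in $\mathbb R^m$, let $\bar x\in\operatorname{conv}(X)$, and let $H:\mathbb R^m\to\mathbb R$ be convex. Define

$$\Delta:=\Big\{\lambda\in\mathbb R^X_+:\sum_{x\in X}\lambda_x=1,\ \sum_{x\in X}\lambda_xx=\bar x\Big\},\qquad V(\xi):=\min_{\lambda\in\Delta}\sum_{x\in X}\lambda_xH(x-\xi).\tag{4}$$

The function $V$ is a minimum of finitely many convex functions, and it need not be convex. The parity argument behind Doignon's theorem limits the number of directions in which convexity can fail.

**Lemma 3** *Let $Y\subset\mathbb R^m$ be a polytope and let $l$ be an affine function. Then $V-l$ attains its maximum over $Y$ on a face of $Y$ of dimension at most $d(m)$.*

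*Proof:* There is nothing to prove if $d=m$, so let $d=2^m-m-1$. We may assume that $H$ is strictly convex. Indeed, replacing $H$ by $H+\epsilon\|\cdot\|^2$ changes $V$ by $O(\epsilon)$ uniformly on $Y$, and the union of the faces of dimension at most $d$ is compact.

Let $\xi^*$ be a maximizer, and let $Y'$ be the face that contains it in its relative interior. Suppose that $\dim Y'>d$. Let $\Delta^*$ be the face of $\Delta$ on which the minimum in (4) is attained for $\xi^*$, and let $S\subseteq X$ be the support of a point $\lambda^*$ in the relative interior of $\Delta^*$.

No two points of $S$ are congruent modulo 2. Otherwise their midpoint lies in $X$, and moving equal weights from the two points to the midpoint improves $\lambda^*$, by strict convexity. Let $p$ be the dimension of the affine hull of $S$. The integer points of this affine hull meet at most $2^p$ classes modulo 2, so $|S|\le2^p$. The points of $\Delta^*$ are supported on $S$, where they satisfy $p+1$ independent equations. Therefore

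$$\dim\Delta^*\le2^p-p-1\le d.$$

For $x\in X$, let $g_x$ be a subgradient at $\xi^*$ of the strictly convex function $\phi_x(\xi):=H(x-\xi)-l(\xi)$. The vectors $g(\lambda):=\sum_x\lambda_xg_x$ with $\lambda\in\Delta^*$ lie in an affine space of dimension at most $d<\dim Y'$. Hence there is a vector $e\ne0$ parallel to $Y'$ such that $g(\lambda)^Te$ is constant on $\Delta^*$. Replacing $e$ by $-e$ if necessary, we may assume that this constant is non-negative. By strict convexity,

$$\sum_x\lambda_x\phi_x(\xi^*+\delta e)>\sum_x\lambda_x\phi_x(\xi^*)=V(\xi^*)-l(\xi^*)\qquad\text{for all }\lambda\in\Delta^*\text{ and }\delta>0.$$

For a vertex $\lambda$ of $\Delta$ outside $\Delta^*$, the left-hand side exceeds $V(\xi^*)-l(\xi^*)$ at $\delta=0$, and so also for small $\delta>0$. Thus $V-l$ is larger at $\xi^*+\delta e\in Y'$ than at $\xi^*$ when $\delta>0$ is small. This is a contradiction. ■

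### 3.3 The list of faces

We do not know the function $H$ in advance. However, the face to which the apex will be moved depends only on the signs of a few piecewise linear functions of $a:=(a_1,\dots,a_q)$. As in convex combinatorial optimization [24], we enumerate all possible sign patterns.

For $a\in\mathbb R^{mq}$ and $\psi(r)=\max_ia_i^Tr$, let

$$\gamma_j:=(u_j-\bar s_j)\,\psi(-r^j)-\bar s_j\,\psi(r^j)\qquad(j\in B).$$

For $j\in D$, this is the coefficient of $\tau_j$ in $\ell(\tau,\bar s)$. Let $E\subseteq B$, and let $J$ be a maximal subset of $D=B\setminus E$ whose rays are linearly independent. For $j\in D\setminus J$, write $u_jr^j=\sum_{l\in J}\sigma_{jl}u_lr^l$, and put $\bar\gamma_j:=\gamma_j-\sum_{l\in J}\sigma_{jl}\gamma_l$. We denote the unit vectors by $e_j$.

**Definition 2** *The face $G(E,J,a)$ has the free variables $E\cup J$. A variable $j\in D\setminus J$ is fixed at zero if the vector $(\bar\gamma_j,\ e_j-\sum_{l\in J}\sigma_{jl}e_l)$ is lexicographically positive, and at $u_j$ otherwise.*

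**Lemma 4** *(i) For all $E$, $a$ and $\tau^0\in[0,1]^D$, there exist a set $J$ as above and a vector $\tau^1$ compatible with $G(E,J,a)$ such that*

$$\sum_{j\in D}\tau^1_ju_jr^j=\sum_{j\in D}\tau^0_ju_jr^j\qquad\text{and}\qquad\sum_{j\in D}\gamma_j\tau^1_j\le\sum_{j\in D}\gamma_j\tau^0_j.$$

*(ii) Let $m$ be fixed. Given $E$ and $J$, there are $O(k^{m(q-1)-1})$ different faces $G(E,J,a)$ with $a\in\mathbb R^{mq}$, and they can be listed in polynomial time.*

*Proof:* (i) Minimize $\sum_{j\in D}(\gamma_j+\epsilon^j)\tau_j$ over all $\tau\in[0,1]^D$ that satisfy the stated equation. Let $\tau^1$ be an optimal basic solution, with optimal basis $J$. For small $\epsilon>0$, the vector $\tau^1$ is also optimal for the costs $\gamma_j$. Moreover, the reduced cost of $j\in D\setminus J$ has the sign of the first nonzero entry of the vector in Definition 2. Optimality gives $\tau^1_j=0$ if this sign is positive and $\tau_j^1=1$ if it is negative.

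(ii) Subtracting a vector $c$ from all the $a_i$ adds $u_jc^Tr^j$ to $\gamma_j$, and leaves every $\bar\gamma_j$ unchanged. We may therefore assume $a_q=0$.

The expression for $\bar\gamma_j$ contains at most $2(m+1)$ values of $\psi$. Replacing each occurrence of $\psi$ by one of the linear functions $a_i$ yields at most $q^{2(m+1)}$ linear forms in $a$. Take all these forms, together with the forms $(a_i-a_{i'})^Tr^j$, and discard those that vanish identically. They define a central arrangement of $O(k)$ hyperplanes in $\mathbb R^{m(q-1)}$.

On each relatively open cell of this arrangement, every $\bar\gamma_j$ coincides with one of the forms, and so it has constant sign. Hence $G(E,J,a)$ is constant on each cell. There are $O(k^{m(q-1)-1})$ cells, and they can be enumerated in polynomial time [19]. ■

*Proof of Theorem 1:* Consider all faces $G(E,J,a)$ with $|E|\le t$. For each of them, put into $\mathcal L$ all faces obtained by fixing some variables of $J$ at one of their bounds, so that at most $d$ variables of $J$ remain free. There are $O(k^t)$ sets $E$ and $O(k^m)$ sets $J$. By Lemma 4(ii), the list has $O(k^{t+mq-1})$ members and can be computed in polynomial time from $(r^j,u_j,\bar s_j)_{j\in B}$.

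Suppose that $\bar s\in P(F)$ for all $F\in\mathcal L$, but that $\bar s\notin P(F^0)$ for a face $F^0$ of dimension at most $t$. We use the notation of Sect. 3.1. By Lemma 4(i) and Lemma 2(i), there are a face $G=G(E,J,a)$ and a vector $\tau^1$ compatible with $G$ such that

$$\xi(\tau^1)=0\qquad\text{and}\qquad\ell(\tau^1,\bar s)\le\ell(\tau^0,\bar s)<\beta.\tag{5}$$

The vectors compatible with $G$ form a cube of dimension $|J|$. Since the rays in $J$ are independent, $\xi$ maps this cube bijectively onto a parallelotope $Y$, and $0\in Y$. Let $l$ be an affine function with $l(\xi(\tau))=\ell(\tau,\bar s)$ on the cube.

For each $F\in\mathcal L$, write $\bar s$ as a finite convex combination $\sum_i\lambda_is^i$ of points $s^i\in C(F)$ with $x(s^i)\in\mathbb Z^m$. Let $X$ be the set of integer points of a bounded box that contains all these points $x(s^i)$. Define $V$ by (4) with $\bar x:=x(\bar s)$.

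Let $\xi(\tau)$ lie on a face of $Y$ of dimension at most $d$. Then $\tau$ is compatible with some $F\in\mathcal L$. Applying Lemma 2(ii) to the convex combination chosen for $F$, we get

$$l(\xi(\tau))=\sum_i\lambda_i\,\ell(\tau,s^i)\ge\sum_i\lambda_iH(x(s^i)-\xi(\tau))\ge V(\xi(\tau)).$$

By Lemma 3, it follows that $V\le l$ on all of $Y$. In particular, (5) gives $V(0)\le\ell(\tau^1,\bar s)<\beta$. But Lemma 1(ii) gives $V(0)\ge\beta$, a contradiction. ■

**Example 1 (continued):** The three bounded rays are equal, and so are the ratios $\bar v_j/u_j$. Hence every $\bar\gamma_j$ vanishes. For $t=0$, the list consists of the three edges of the path

$$v=(0,0,0),\ (0,0,4),\ (0,2,4),\ (1,2,4)$$

and their end points. Whatever the value of $b$, one of these edges gives a cut that is violated by $\bar s$. ■

For an objective $c$, let $z^t$ and $z_{\rm I}$ denote the minimum of $c^Ts$ over $P^t$ and over $P_{\rm I}$, respectively.

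**Corollary 1** *Fix $m$ and $t$. The following tasks can be carried out in polynomial time.*

*(i) Given a rational point $\bar s$, either conclude that $\bar s\in P^t$, or find a violated inequality that is valid for $P(F)$ for some face $F$ of dimension at most $t+d(m)$.*

*(ii) Given a rational $c$ for which $z_{\rm I}$ is finite, find inequalities of this kind whose addition to $P_{\rm LP}$ raises the minimum of $c^Ts$ to at least $z^t$.*

*Proof:* (i) Check the bounds of $P_{\rm LP}$, and then apply Observation 1(ii) to each face in $\mathcal L$.

(ii) By Observation 1, the encoding lengths of $z^t$ and of the value of every linear program built from these inequalities are at most some polynomial bound $L$.

For a rational number $z$, run the ellipsoid algorithm for strong nonemptiness [21, Chap. 6] with the oracle that first checks $c^Ts\le z$ and then calls (i). Stop as soon as a point is accepted, in which case $z^t\le z$. If no point is accepted, the run is a valid run for the polyhedron defined by the inequalities returned. It then ends after polynomially many steps, and these inequalities have no common solution. This gives a linear program of the required kind with value greater than $z$.

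Bisect on $z$ until the remaining interval is shorter than $2^{-2L}$. The linear program at its lower end has value greater than $z^t-2^{-2L}$, and hence at least $z^t$. ■

## 4 Faces of smaller dimension do not suffice

We now prove that the number $d(m)$ in Theorem 1 and Corollary 1 is best possible.

**Theorem 2** *Fix $m\ge2$ and $t\ge0$, and let $d=d(m)$.*

*(i) Given $P_{\rm I}$ and $\bar s\in P_{\rm LP}$, it is NP-hard to distinguish between $\bar s\notin P^t$ and $\bar s\in P^{t+d-1}$. In particular, deciding whether $\bar s\notin P^t$ is NP-complete.*

*(ii) Given $P_{\rm I}$ and $c$, it is NP-hard to distinguish between $z^t=z_{\rm I}$ and $z^{t+d-1}<z_{\rm I}$.*

*(iii) For every $h\ge1$, there are data $(r^j,u_j,\bar s_j)_{j\in B}$ with $k=dh+t$ for which every list of faces of dimension at most $t+d-1$ with the property in Theorem 1 has at least $2^h$ members.*

For $m=2$ and $t=0$, part (iii) says that all $2^k$ vertices are needed.

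The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$.

**Theorem 3** *Let $m=2$ and fix $t\ge0$. For infinitely many $k$, there is a set $P_{\rm I}$ with $k$ bounded and three unbounded variables such that $\operatorname{xc}(\operatorname{conv}(P_{\rm I}))=O(k)$ and $\operatorname{xc}(P^t)\ge2^{\Omega(k/\log k)}$.*

### 4.1 A family of lattice point free simplices

The construction needs a simplex whose facets contain integer points in sufficiently many directions.

**Lemma 5** *For every $m\ge2$, there are affine functions $y_0,\dots,y_m$ on $\mathbb R^m$ with integer coefficients and nonempty finite sets $X_0,\dots,X_m\subset\mathbb Z^m$ with the following properties.*

*(a) The sum $y_0+\dots+y_m$ is a positive constant, and the gradients of the $y_i$ span $\mathbb R^m$.*

*(b) Every $x\in\mathbb Z^m$ satisfies $y_i(x)\le0$ for some $i$.*

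*(c) If $x\in X_i$, then $y_i(x)=0$ and $y_l(x)\ge1$ for $l\ne i$.*

*(d) A linear function that is constant on each of $X_1,\dots,X_d$ and on $X_0\cup X_{d+1}\cup\dots\cup X_m$ is zero.*

*Proof:* For $m=2$ we have $d=1$. Take

$$y_0=2x_2,\qquad y_1=1+2x_1-x_2,\qquad y_2=3-2x_1-x_2,$$

with $X_0=\{(0,0),(1,0)\}$, $X_1=\{(0,1)\}$ and $X_2=\{(1,1)\}$. If all $y_i$ are positive at an integer point, then $x_2=1$ and $0<x_1<1$, which is impossible. Properties (a) and (c) are checked directly, and (d) holds because $X_0\cup X_2$ is not collinear.

For $m=3$ we have $d=3$. Take

$$\begin{aligned}
y_0&=1-x_1+2x_2, & X_0&=\{(1,0,0),(1,0,1)\},\\
y_1&=2-x_1-x_2+x_3, & X_1&=\{(1,1,0),(2,1,1)\},\\
y_2&=x_1+x_3, & X_2&=\{(0,0,0),(0,1,0)\},\\
y_3&=2+x_1-x_2-2x_3, & X_3&=\{(0,0,1),(1,1,1)\}.
\end{aligned}$$

The $y_i$ sum to 5, and (a) and (c) are checked directly. If all $y_i$ are positive at an integer point, then one of them equals 2 and the others equal 1. In that case $y_0+2y_1+3y_2\in\{6,7,8,9\}$, whereas $y_0+2y_1+3y_2=5+5x_3$. This proves (b). The differences within $X_0$, $X_1$ and $X_2$ are $(0,0,1)$, $(1,0,1)$ and $(0,1,0)$, which proves (d).

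To pass from $m\ge3$ to $m+1$, put

$$y'_0:=y_0+x_{m+1},\qquad y'_{m+1}:=y_0+1-x_{m+1},\qquad y'_i:=2y_i\quad(1\le i\le m),$$

and let $X'_0:=X_0\times\{0\}$, $X'_{m+1}:=X_0\times\{1\}$ and $X'_i:=X_i\times\{0,1\}$ for $1\le i\le m$. Properties (a) and (c) carry over. Property (b) holds because an integer $x_{m+1}$ is at most 0 or at least 1. The differences within the sets $X_i'$ include those within the sets $X_i$, as well as $e_{m+1}$. This gives (d). ■

The tetrahedron used for $m=3$ has integer vertices, so it belongs to the classification in [5]. Splitting a facet in order to raise the dimension is a known device; see [4].

### 4.2 Sets built from subset sum

Let $w_1,\dots,w_h$ be positive integers with sum $W$, where $h\ge1$, and let $b$ be an integer with $0\le b\le W$. Put $M:=W+t+1$. The bounded variables are

$$0\le v_{ij}\le w_j\quad(1\le i\le d,\ 1\le j\le h)\qquad\text{and}\qquad0\le p_l\le1\quad(1\le l\le t).$$

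Define

$$\theta_0:=\sum_lp_l,\qquad\theta_1:=\sum_l(1-p_l)+\sum_jv_{1j}-b,\qquad\theta_i:=\sum_jv_{ij}-b\quad(2\le i\le d),$$

and $\theta_i:=0$ for $d<i\le m$. The unbounded variables are

$$s_i:=My_i(x)+\zeta-\theta_i\ge0\qquad(0\le i\le m),\tag{6}$$

where $\zeta$ is an auxiliary real variable, as in the example of Cook, Kannan and Schrijver [15].

By Lemma 5(a), the equations (6) can be solved uniquely for $x$ and $\zeta$ as affine functions of $(s_0,\dots,s_m,v,p)$. We thus obtain a set of the form $P_{\rm I}$, whose rays do not depend on $b$. We use $(x,\zeta,v,p)$ as affine coordinates. In Definition 1, we take $E$ to be the set of the variables $p_l$, so that $\tau$ is indexed by the pairs $(i,j)$.

For $0\le i\le m$, the *test points of type $i$* are all points of the following form:

- $x\in X_i$;
- $v_{i'j}=0$ if $i'=i$, and $v_{i'j}=w_j$ otherwise;
- $p=0$ if $i=0$, $p=(1,\dots,1)$ if $i=1$, and $p\in\{0,e_1,\dots,e_t\}$ if $i\ge2$;
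- $\zeta=\theta_i$, which equals $-b$ if $1\le i\le d$ and $0$ otherwise.

A test point of type $i$ has $s_i=0$. For $l\ne i$ it has $s_l\ge M-b-(W-b+t)=1$. Hence all test points belong to $P_{\rm I}$. Let $s^*$ be their average. The coordinates $v$ and $p$ of $s^*$ do not depend on $b$.

We call $\tau$ *balanced* if $\sum_jw_j\tau_{ij}=b$ for every $i=1,\dots,d$, and we put

$$g_\tau:=\zeta+\sum_{i,j}\tau_{ij}(w_j-v_{ij}).$$

If $\tau$ is balanced, then $g_\tau$ vanishes at all test points, and hence at $s^*$.

**Lemma 6** *Let $F$ be a bounded face, and let $g$ be a nonzero affine function with $g(s^*)=0$. Then $g\ge0$ on $P(F)$ if and only if $g$ is a positive multiple of $g_\tau$ for a balanced $\tau$ that is compatible with $F$.*

*Proof:* Let $\tau$ be balanced and compatible with $F$, and consider a point of $C(F)$ with $x$ integer. At this point $0\le p_l\le1$, $(1-\tau_{ij})v_{ij}\ge0$ and $\tau_{ij}(w_j-v_{ij})\ge0$. By Lemma 5(b) and (6), we have $\zeta\ge\theta_i$ for some $i$. If $i=0$ or $i>d$, then $\theta_i\ge0$. Otherwise

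$$\theta_i\ge\sum_jv_{ij}-b=\sum_j(1-\tau_{ij})v_{ij}-\sum_j\tau_{ij}(w_j-v_{ij})\ge-\sum_j\tau_{ij}(w_j-v_{ij}).$$

In both cases $g_\tau\ge0$.

Conversely, suppose that $g\ge0$ on $P(F)$, and write

$$g=\kappa\zeta+\pi^Tx+\sum_{i,j}\mu_{ij}(w_j-v_{ij})+\delta^Tp+g_0.$$

Since $g(s^*)=0$, the function $g$ vanishes at every test point. The test points of type 2 give $\delta=0$. Test points of the same type agree in $\zeta$ and $v$, and so do all test points of the types $0,d+1,\dots,m$. Lemma 5(d) therefore gives $\pi=0$. Type 0 now gives $g_0=0$, and type $i$ gives $\sum_j\mu_{ij}w_j=\kappa b$ for $1\le i\le d$.

We next move test points by a small amount. We keep $x$ fixed, and we keep the one tight constraint in (6) tight. The other constraints in (6) remain satisfied.

*Move 1.* At a point of type 0, decrease $v_{ij}$. This shows $\mu_{ij}\ge0$. If $v_{ij}$ is fixed at zero on $F$, then $C(F)$ has no upper bound on $v_{ij}$. We may then also increase $v_{ij}$, and so $\mu_{ij}=0$.

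*Move 2.* At a point of type $i$, increase $v_{ij}$ and $\zeta$ by the same amount. This shows $\mu_{ij}\le\kappa$. If $v_{ij}$ is fixed at $w_j$ on $F$, the opposite move is also allowed, and so $\mu_{ij}=\kappa$.

Since $g\ne0$, it follows that $\kappa>0$. Hence $g=\kappa g_\tau$, where $\tau:=\mu/\kappa$ is balanced, lies in the unit cube, and takes the values that Definition 1 requires on the fixed variables $v_{ij}$. It remains to show that every $p_l$ is free on $F$.

*Move 3.* If $C(F)$ has no lower bound on $p_l$, decrease $p_l$ and $\zeta$ by the same amount at a point of type 0. If $C(F)$ has no upper bound on $p_l$, increase $p_l$ and decrease $\zeta$ by the same amount at a point of type 1. Either move makes $g$ negative at a point of $P(F)$, which is impossible. ■

**Example 1 (continued):** The set in Example 1 is the case $m=2$, $t=0$, $w=(1,2,4)$ of this construction, with the same point $s^*$. Here $3\zeta=s_0+s_1+s_2+\theta_1-32$, and (1) is the inequality $3g_\tau\ge0$ for the only balanced $0/1$ vector $\tau$. By Lemma 6, $s^*$ is an interior point of $P(F)$ for the other seven vertices $F$. ■

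### 4.3 Hardness of selecting a face

*Proof of Theorem 2:* We first record two consequences of Lemma 6.

(A) Suppose that $\sum_{j\in S}w_j=b$. Define $\tau^S$ by $\tau^S_{ij}=1$ for $j\in S$ and $\tau^S_{ij}=0$ otherwise. This vector is balanced, and it is compatible with a face of dimension $t$. Hence $g_{\tau^S}\ge0$ is valid for $P^t$.

(B) Suppose that $\dim F\le t+d-1$ and that $s^*$ is not an interior point of $P(F)$. Then $P(F)$ has a supporting hyperplane at $s^*$, so some balanced $\tau$ is compatible with $F$. All $t$ variables $p_l$ are free on $F$, so at most $d-1$ of the variables $v_{ij}$ are free. Thus there is an index $i$ for which no $v_{ij}$ is free. For every such $i$, the numbers $w_j$ with $v_{ij}$ fixed at its upper bound sum to $b$.

We write $s^*(\epsilon)$ for the point obtained from $s^*$ by decreasing $\zeta$ by $\epsilon$. The unbounded variables are all positive at $s^*$. By Observation 1(i), we can compute an $\epsilon>0$ of polynomial encoding length such that $s^*(2\epsilon)\in P_{\rm LP}$, and such that $s^*(2\epsilon)\in P(F)$ whenever $s^*$ is an interior point of $P(F)$. Put $\bar s:=s^*(\epsilon)$.

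(i) If some subset of the $w_j$ sums to $b$, then $\bar s\notin P^t$ by (A). If no subset does, then $\bar s\in P^{t+d-1}$ by (B). This is a reduction from subset sum. Membership in NP follows from Observation 1(ii), with the face $F$ as certificate.

(ii) Let $W$ be even and $b=W/2$, so that we reduce from the partition problem. The objective is $g_\tau$ with all $\tau_{ij}=\frac12$; its constant term plays no role. Lemma 6, applied to the face on which all bounded variables are free, gives $z_{\rm I}=0$.

If $S$ is a solution, then so is its complement, and the objective is the average of the two corresponding functions in (A). Hence $z^t=0$. If there is no solution, then $s^*$ is an interior point of $P^{t+d-1}$ by (B), and so $z^{t+d-1}<0$.

(iii) Take $w_j=2^{j-1}$, and let $b$ run through $0,\dots,2^h-1$. The data of the bounded variables, including their values at $\bar s$, are the same for all $b$. By (A), we have $\bar s\notin P^t$ for every $b$. So for every $b$ the list must contain a face $F$ with $\bar s\notin P(F)$, and $s^*$ is not an interior point of this $P(F)$. By (B), the face $F$ determines $b$. ■

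The instances above have parallel rays, but Theorem 2(i) does not depend on this. Add to the $\theta_i$ linear functions of the bounded variables whose coefficients are at most $\eta:=\epsilon/(4\sum_{j\in B}u_j)$ in absolute value. This can be done, with polynomial encoding length, so that all rays become pairwise non-parallel. Let $P'(F)$ be the new hulls, in the coordinates $(x,\zeta,v,p)$.

Given $F$, choose for each $j\in B$ one bound that is kept in $C(F)$, and let $\omega_j$ be its slack. The affine function $\omega:=\eta\sum_{j\in B}(u_j+\omega_j)$ bounds the change in each $\theta_i$ wherever the chosen bounds hold. Hence increasing $\zeta$ by $\omega$ maps $P(F)$ into $P'(F)$, and it maps $P'(F)$ into $P(F)$. Since $0\le\omega(s^*)\le\epsilon/2$, the point with the coordinates of $s^*(\epsilon)$ gives the same answers as before.

### 4.4 Extension complexity

*Proof of Theorem 3:* We use the construction with $m=2$, so that $d=1$ and $k=h+t$. Let

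$$K:=\operatorname{conv}\{\tau\in\{0,1\}^h:w^T\tau=b\}.$$

We claim that

$$K=\{\tau\in\mathbb R^h:w^T\tau=b\text{ and }g_\tau\ge0\text{ on }P^t\}.\tag{7}$$

The inclusion $\subseteq$ follows from (A). Conversely, let $\tau$ belong to the right-hand side. Then $g_\tau$ attains its minimum value 0 over $P^t$ at $s^*$. By LP duality, $g_\tau$ is a non-negative combination of affine functions, each of which vanishes at $s^*$ and is non-negative on some $P(F)$ with $\dim F\le t$. By Lemma 6, each of these functions is a multiple of $g_{\tau'}$ for a balanced $0/1$ vector $\tau'$. Comparing the coefficients of $\zeta$ and $v$ shows that $\tau\in K$.

Suppose that $P^t$ has an extended formulation with $\rho$ inequalities. By Farkas' lemma, its valid inequalities form the projection of a system with $\rho+1$ inequalities. The coefficients of $g_\tau$ are affine in $\tau$, so (7) gives $\operatorname{xc}(K)\le\operatorname{xc}(P^t)+1$.

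Göös, Jain and Watson [20] construct graphs of bounded degree on $\nu$ nodes whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. We may delete isolated nodes, since each contributes at most two inequalities. We pass to subset sum in the usual way (compare [6]). Take one $0/1$ variable for each node and each edge, and for each edge $e=\{i,j\}$ the equation $\tau_i+\tau_j+\tau_e=1$. Multiply these equations by distinct powers of 4 and add them. No carries occur, so the resulting equation $w^T\tau=b$ has the same $0/1$ solutions as the system. Then $h=O(\nu)$, and $K$ projects onto the stable set polytope. Therefore $\operatorname{xc}(P^t)\ge2^{\Omega(k/\log k)}$.

Finally, solving (6) gives

$$x=\begin{pmatrix}1/2\\2/3\end{pmatrix}+\frac1M\left[\begin{pmatrix}0\\1/3\end{pmatrix}(s_0+\theta_0)+\begin{pmatrix}1/4\\-1/6\end{pmatrix}(s_1+\theta_1)+\begin{pmatrix}-1/4\\-1/6\end{pmatrix}s_2\right].$$

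Changing an unbounded variable by $12M$ keeps $x$ integer. Hence $\operatorname{conv}(P_{\rm I})$ is the sum of the cone spanned by three unit vectors and the convex hull of the points of $P_{\rm I}$ with $s_0,s_1,s_2\le12M$. Since $|\theta_i|\le M$, the vector $x$ takes $O(1)$ values on these points. Each value gives a polytope with $O(k)$ inequalities. Balas' formulation for a union of polytopes [14, Sect. 4.9] then has size $O(k)$. ■

## 5 Conclusion

For two rows with bounded continuous variables, the relaxations from two adjacent bases were known to give cuts that no single basis gives. We have shown that they also solve the problem of choosing the basis. For a given point, polynomially many of them cut it off whenever any intersection cut does, whereas finding a suitable single basis is NP-hard. For a fixed number $m\ge3$ of rows, faces of dimension $m$ are sufficient, and they are necessary unless P = NP.

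The list in Theorem 1 is too long for practical use, and it would be useful to replace the enumeration by a pivoting rule. Our hardness results use large numbers and small violations, so they do not exclude approximation schemes for separating over $P^0$. We also leave open whether Corollary 1 holds with the same $d(m)$ when $t$ is part of the input.
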